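# The approximability of maximum feasible subsystems of linear relations in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $p$ linear relations in $n$ real variables, Max FLS asks for a solution that satisfies as many of them as possible. For fixed $n\ge 2$, enumeration finds an optimum in time $O(p^n)$. We give evidence that, for equations, even very poor approximations cannot be found substantially faster. Assume that for every $\delta>0$ there is a $w$ such that Max $w$-Sat on $N$ variables, with no restriction on the number of clauses, cannot be solved in time $O(2^{(1-\delta)N})$. Then for every $n\ge2$ and $0<\alpha<1$ there is a $\gamma>0$ such that Max FLS with inhomogeneous equations cannot be approximated within $2^{(\log p)^\gamma}$ in time $O(p^{n-\alpha})$. A weaker hypothesis, in which $w$ grows slowly with $N$, still excludes every polylogarithmic ratio. Under the same hypotheses, these bounds hold for fitting a polynomial of degree less than $n$ to as many points as possible and for the advantage over one half of a perceptron with $n$ inputs. With $n=2$ they hold for the largest number of collinear points in the plane. Systems of inequalities can be approximated within a constant in linear time. When some inequalities are mandatory and $n\ge5$, the best exponent for a constant ratio is at most $\lfloor n/2\rfloor$ and, under either hypothesis, at least $\lfloor (n+1)/3\rfloor$.

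## 1. Introduction

Let $A$ be a rational $p\times n$ matrix and $\mathcal R\in\{=,\ge,>\}$. The problem Max FLS$^{\mathcal R}$ is to find an $x\in\mathbb R^n$ satisfying the largest possible number of the relations $Ax\,\mathcal R\,b$. In the constrained version C Max FLS$^{\ge;\ge}$, some inequalities must be satisfied and only the others are counted. Fitting a linear model to data with outliers and training a perceptron on nonseparable examples are problems of this kind.

Amaldi and Kann [5] showed that the approximability depends strongly on the type of relations. Unless P = NP, equations cannot be approximated within $p^\varepsilon$ for some $\varepsilon>0$. Inequalities are Apx-complete, and mandatory inequalities make the problem as hard as maximum independent set. The first two bounds were later improved to the optimal ratios $p^{1-\varepsilon}$, assuming NP $\not\subseteq$ BPP [15], and $2-\varepsilon$ [16, 20].

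All these results need many variables. The case of fixed $n$, which is common in curve fitting and geometry, is listed in [5] among the polynomially solvable ones. The polynomial comes from complete enumeration [21, 14] and has degree $n$. We ask whether approximation can lower this degree. For inequalities it can: half of them can always be satisfied, and sampling gives a ratio $1+\varepsilon$ in linear time [23].

Previous lower bounds concern exact solutions. Max FLS is W[1]-hard with respect to $n$ [19]. Munteanu, Omlor and Phillips [24] obtained the exponent $n$ for exact linear classification from the conjecture that affine degeneracy testing needs time $p^{n-o(1)}$. Finding collinear points is 3SUM-hard [18]. Since the refutation of the 3SUM hypothesis [4], such planar problems have been related to the detection of arithmetic progressions [17, 29]. These reductions separate consecutive values of the optimum. To our knowledge, it was open whether a ratio of, say, 100 could be achieved in time $O(p^{n-1})$, even for $n=2$.

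We show that such an algorithm, for any one value of $n\ge2$, would solve Max $w$-Sat in time $O(2^{(1-\delta)N})$ for every fixed $w$, with $\delta>0$ independent of $w$. Under the hypotheses of Section 2, enumeration therefore has the optimal exponent for equations, even among algorithms that may miss the optimum by any polylogarithmic factor. The reduction is deterministic.

The closest earlier technique is the distributed PCP framework of Abboud, Rubinstein and Williams [2]. It combines the splitting of an assignment into parts [28] with a protocol of Aaronson and Wigderson [1], in which a short polynomial is guessed and then checked at a random point. We use the same plan. However, the instances in [2] have a dimension that grows with their size. So do those of Saha, Xu and Ye [25] for exact problems, although the growth can be arbitrarily slow.

In fixed dimension there are two new difficulties. Each check must be carried out from a single linear combination of the $n$ unknowns. Moreover, the unknowns together may hold only $(1+\varepsilon)N$ bits, which leaves no room for a redundant encoding of the assignment. We resolve both by restricting bivariate integer polynomials to curves of small height and comparing moments $q$-adically.

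Section 2 states the hypotheses. Section 3 contains the reduction and the result for equations, and Section 4 treats inequalities. Section 5 summarizes the results and lists open questions. The appendix deals with collinear points and with two problems of perceptron training.

## 2. Hypotheses and hardness exponents

Logarithms are to base 2. Running times in terms of $p$ may hide a factor polynomial in the bit length of the coefficients. An algorithm *approximates* a maximization problem *within* $r$ if it always finds a solution whose value is at least $1/r$ times the optimum.

**Definition 1.** An instance of Max $w$-Sat is a set of $m$ distinct nonempty clauses over $N$ Boolean variables, each with at most $w$ literals. The task is to find the least number of clauses violated by an assignment. The only bound on $m$ is the trivial one, $m\le(2N)^w$.

**Hypothesis A.** For every $\delta>0$ there is a constant $w$ such that Max $w$-Sat cannot be solved in time $O(2^{(1-\delta)N})$.

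**Hypothesis B.** There is no $\delta>0$ such that Max $w$-Sat with $w=\lfloor(\log N)^{1/3}\rfloor$ can be solved in time $O(2^{(1-\delta)N})$.

The usual hypothesis that Max 3-Sat needs time $2^{(1-o(1))N}$ (see [22]) implies A, and A implies B.

We avoid the strong exponential time hypothesis. Algorithms that count the solutions of $k$-CNF formulas in time $2^{o(N)}$, for fixed $k$, were announced in October 2026 (see the account in [12]). Our hypotheses concern optimization over as many as $N^w$ clauses. We know of no way to extend those algorithms to such instances, and our reduction uses no sparsification.

**Definition 2.** Let $k\ge2$ be an integer. A maximization problem on $p$ relations or points is *$k$-hard* if the following statements hold for every $0<\alpha<1$.

(a) Under Hypothesis A, there is a $\gamma>0$ such that the problem cannot be approximated within $2^{(\log p)^\gamma}$ in time $O(p^{k-\alpha})$.

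(b) Under Hypothesis B, there is no constant $C$ such that it can be approximated within $(\log p)^C$ in time $O(p^{k-\alpha})$.

If the hypotheses are assumed for randomized algorithms, all our lower bounds hold for randomized algorithms too, by repeating each call $O(N)$ times.

## 3. Complexity of Max FLS$^=$

### 3.1. Upper bounds

For fixed $n\ge2$, the arrangement of $p$ hyperplanes can be constructed in time $O(p^n)$ [14]. This solves all the versions of Max FLS considered here. A polynomial ratio allows a polynomial saving.

**Proposition 1.** *For fixed $n\ge2$ and every integer $1\le r\le p$, Max FLS$^=$ can be approximated within $r$ in time $O(r(p/r)^n)$.*

**Proof.** Split the equations into $r$ groups of nearly equal size and solve each group optimally. One group contains a fraction $1/r$ of a maximum feasible subsystem. □

### 3.2. A reduction with a gap

A *curve* in $\mathbb R\times\mathbb R^J$ is the graph of a map $u\mapsto(x_1(u),\dots,x_J(u))$ whose components are real polynomials of degree less than $n$. It is *integral* if they have integer coefficients. The first coordinate of a point is its *abscissa*.

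**Theorem 2.** *Let $n\ge2$ and $1/\varepsilon\ge10$ be fixed integers. There is a $\beta>0$ with the following property. Let $N$ be large enough, let $3\le w\le(\log N)^{1/3}$, and put $\Gamma=2^{N^{\beta/w^2}}$.*

*Given an instance of Max $w$-Sat with $N$ variables and $m$ clauses, and an integer $0\le\kappa\le m$, one can compute in time $2^{(1+4\varepsilon)N/n}$ an integer $K>2\Gamma$ and at most $2^{\sqrt N}$ sets $P\subset\mathbb Z\times\mathbb Z^J$. Each set has at most $2^{(1+3\varepsilon)N/n}$ points, with coordinates in $[0,2^L)$, where $JL=O(N)$. Moreover:*

*(i) If some assignment violates exactly $\kappa$ clauses, then some integral curve contains $K$ points of one of the sets.*

*(ii) Otherwise every curve contains fewer than $K/\Gamma$ points of each set.*

*(iii) The points of a set that have a given abscissa lie on a sphere.*

The assignment will be stored in the values of polynomials $X_j(u,t)$. A point of $P$ will record their restrictions to a substitution $u=\tau(t)$, where $\tau$ has small degree and small coefficients. These restrictions take only about $N/n$ bits to describe. The number of violated clauses is determined by special values of a few *moment polynomials*, and each point allows these polynomials to be evaluated somewhere. We guess them and keep the points that agree with the guess.

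**Parameters.** The constant $\beta$ is fixed in the proof of the theorem. Constants hidden by $O(\cdot)$ depend only on $n$ and $\varepsilon$. Put

$$h=\lceil N^{2\beta/w^2}\rceil,\qquad s=\lfloor \varepsilon h/(nw)\rfloor,\qquad H=h^{2w}.$$

Let $q$ be the least prime with $q\ge h^{3nw/\varepsilon}$, and let $E$ be the least integer with $2^E>(2N)^w$. Put

$$B=\lfloor\log q\rfloor,\qquad J=\lceil N/(nhB)\rceil,\qquad Y=qh^{3nw},$$

$$T=(n+1)!\,h^{3n^2w}\,Y,\qquad D=qE^2,\qquad \Delta=nwD.$$

Since $w\le(\log N)^{1/3}$, the number $h$ exceeds every fixed power of $\log N$. For large $N$ we therefore have $w,E,B\le h^{1/8}$ and $h^{w^2}\le N^{3\beta}$. The numbers $q,T,D,\Delta$ are all $h^{O(w)}$. Also $Y\le q^{1+\varepsilon}$ and $m<q^E$.

**Slots and cells.** The integers $2,\dots,nh+1$ are called *slots*. Give each slot $b$ an *owner* $o(b)\in\{1,\dots,n\}$, so that each owner has $h$ slots. A *cell* is a pair $(j,b)$, where $1\le j\le J$ and $b$ is a slot.

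Distribute the Boolean variables among the cells, at most $B$ to a cell. A residue $v\in\{0,\dots,q-1\}$ in a cell assigns its $i$th binary digit to the $i$th variable of that cell. Since $2^B\le q$, every assignment can be described in this way.

**Multipliers.** Let $\mathcal A$ be the set of polynomials $\tau(t)=\sum_{i<ws}\tau_it^i$ with all $\tau_i\in\{1,\dots,H\}$. Put

$$K=|\mathcal A|=H^{ws},\qquad \rho=\Delta(3/4)^s.$$

We have $s=\Omega(h/w)$, $\log\Delta=O(w\log h)$ and $\Gamma\le2^{\sqrt h}$. Hence $\rho<1/\Gamma$ and $K>2\Gamma$ for large $N$.

The first lemma says that the values of a random multiplier at a few slots satisfy no given equation of low degree. Its proof uses the standard device of extracting Bernoulli components from a random variable (see [3]).

**Lemma 3.** *Let $S$ be a set of at most $w$ slots. Let $G$ be a nonzero real polynomial of total degree at most $\Delta$ in variables $u_b$, $b\in S$. Then $G((\tau(b))_{b\in S})=0$ for at most $\rho K$ multipliers $\tau\in\mathcal A$.*

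**Proof.** For $b\in S$ put $\lambda_b(t)=\prod_{b'\in S\setminus\{b\}}(t-b')$. Any sum of distinct $\lambda_b$ has degree less than $w$ and coefficients of absolute value at most $\Lambda=w(nh+2)^{w-1}$. For large $N$ we have $4w\Lambda\le H$.

Let $\mathcal C$ be the set of polynomials with $w$ coefficients, all in $\{1,\dots,H\}$. Let $\nu$ be the distribution on $\mathcal C$ of

$$c'+\sum_{b\in S}\xi_b\lambda_b,$$

where the $w$ coefficients of $c'$ are uniform in $\{\Lambda+1,\dots,H-\Lambda\}$, the $\xi_b$ are fair bits, and all choices are independent. Every polynomial has $\nu$-probability at most $(H-2\Lambda)^{-w}\le2H^{-w}$. Thus the uniform distribution on $\mathcal C$ equals $\frac12\nu+\frac12\nu'$ for some distribution $\nu'$.

A uniform multiplier is $\tau=\sum_{i<s}t^{wi}c_i(t)$ with independent uniform $c_i\in\mathcal C$. Draw each $c_i$ from $\nu$ or $\nu'$ according to a fair coin, and let $I$ be the set of indices for which $\nu$ is used. Condition on everything except the bits $\xi_{i,b}$ with $i\in I$. Then

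$$\tau(b)=\text{constant}+\lambda_b(b)\sum_{i\in I}\xi_{i,b}\,b^{wi}\qquad(b\in S).$$

These values are independent. Each is uniform on a set of $2^{|I|}$ numbers, because $b\ge2$ and $\lambda_b(b)\ne0$. By the Schwartz–Zippel lemma [26], $G$ vanishes with conditional probability at most $\Delta2^{-|I|}$. The expectation of this bound is $\Delta(3/4)^s=\rho$. □

**Moments.** By repeating literals, write every clause $C$ as a list of exactly $w$ literals. Let $(j_r(C),b_r(C))$ be the cell containing the variable of the $r$th literal.

The *type* of $C$ records, for each $r$, the slot $b_r(C)$, the position of the variable in its cell, and the sign of the literal. It does not record $j_r(C)$. There are at most $(2nhB)^w$ types. We identify a type $\theta$ with the set of its clauses, and write $b_1,\dots,b_w$ for its slots, which need not be distinct.

Let $Z=(Z_{j,b})$ be a family of polynomials in $\mathbb Q[u]$ of degree less than $n$, one for each cell. For a type $\theta$ and $e\in\{0,\dots,D\}^w$ define

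$$M^Z_{\theta,e}=\sum_{C\in\theta}\ \prod_{r=1}^w Z_{j_r(C),b_r}(u_{b_r})^{e_r}.\tag{1}$$

This is a polynomial of total degree at most $\Delta$ in at most $w$ variables $u_b$. For a polynomial $G$ in these variables, $G(o)$ denotes its value at $u_b=o(b)$, and $G(\tau)$ its value at $u_b=\tau(b)$.

Call a rational number *$q$-integral* if its reduced denominator is prime to $q$. Such numbers have residues modulo every power of $q$. We use the polynomial

$$\Psi(z)=1-(1-z^E)^E,$$

which amplifies the modulus in the manner of [10]: if $z\equiv0$ or $1\pmod q$, then $\Psi(z)\equiv0$ or $1\pmod{q^E}$, respectively.

For each position and sign, interpolation modulo $q$ gives an integer polynomial $g$ of degree less than $q$ such that $g(v)\equiv1$ if the residue $v$ makes that literal false, and $g(v)\equiv0$ otherwise. Let $g_1,\dots,g_w$ be these polynomials for the literals of a type $\theta$. Each $\Psi(g_r)$ has degree at most $D$, so we can define integers $c_{\theta,e}$ by

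$$\prod_{r=1}^w\Psi(g_r(v_r))=\sum_{e}c_{\theta,e}\prod_{r=1}^wv_r^{e_r}.\tag{2}$$

For a family $\pi=(\pi_{\theta,e})$ of integer polynomials put

$$\operatorname{val}(\pi)=\sum_{\theta,e}c_{\theta,e}\,\pi_{\theta,e}(o).$$

A solution of the final linear system need not be integral. The next lemma recovers enough integrality from the moments. Its use of power sums is in the spirit of the $p$-adic construction of Arkhipov and Karatsuba [6].

**Lemma 4.** *Suppose that $M^Z_{\theta,e}=\pi_{\theta,e}$ for all $\theta$ and $e$, where the $\pi_{\theta,e}$ have integer coefficients. Then $Z_{j,b}(o(b))$ is $q$-integral for every cell $(j,b)$ used by a clause. The residues of these numbers modulo $q$ describe an assignment whose number of violated clauses is congruent to $\operatorname{val}(\pi)$ modulo $q^E$.*

**Proof.** Fix $\theta$ and $r$, and put $v_C=Z_{j_r(C),b_r}(o(b_r))$ for $C\in\theta$. Choosing $e_r=k$ and all other exponents zero in (1) shows that $\sum_Cv_C^k$ is an integer for $1\le k\le D$.

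Suppose that some $v_C$ is not $q$-integral. Let $a\ge1$ be the least integer for which all the numbers $z_C=q^av_C$ are $q$-integral. Then some $z_C$ is nonzero modulo $q$, and

$$\sum_Cz_C^k\equiv0\pmod{q^E}\qquad\text{for }E\le k\le D.$$

The polynomial $\Psi(z^{q-1})$ has integer coefficients, and all its monomials have degree between $E$ and $D$. Therefore $\sum_C\Psi(z_C^{q-1})\equiv0\pmod{q^E}$.

By Fermat's theorem, the same sum is congruent to the number of clauses $C$ with $z_C\not\equiv0\pmod q$. That number lies between $1$ and $m<q^E$, a contradiction. This proves integrality.

Now substitute $v_r=Z_{j_r(C),b_r}(o(b_r))$ in (2). Modulo $q^E$, the result is $1$ if $C$ is violated and $0$ otherwise. Summing over all clauses gives $\operatorname{val}(\pi)$. □

**Proof of Theorem 2.** Put $U=nhq(nh+1)^h$. A *fingerprint* consists of:

- for each $\theta$ and $e$, an integer polynomial $\pi_{\theta,e}$ in the variables of (1), of total degree at most $\Delta$, with coefficients of absolute value at most $mU^{wD}$;
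- an integer polynomial $\sigma(u)$ of degree at most $2n-2$, with coefficients of absolute value at most $J(nhqT^h)^2$.

There are at most $(2nhB)^w(D+1)^w$ polynomials $\pi_{\theta,e}$. Each has at most $(\Delta+1)^w$ coefficients of $h^{O(w)}$ bits. A fingerprint is therefore described by at most $h^{cw^2}$ bits, where the integer $c\ge1$ depends only on $n$ and $\varepsilon$. We fix $\beta=1/(6c)$. Then $h^{cw^2}\le\sqrt N$, so there are at most $2^{\sqrt N}$ fingerprints.

*Construction.* We build a set $P$ for each fingerprint with $\operatorname{val}(\pi)\equiv\kappa\pmod{q^E}$. Put $h'=\lfloor(1+\varepsilon)h\rfloor$. Consider every $\tau\in\mathcal A$ and every list $y=(y_1,\dots,y_J)$ of polynomials in $t$ of degree less than $h'$ with coefficients in $\{0,\dots,Y\}$. The point

$$(\tau(T),\,y_1(T),\dots,y_J(T))$$

is included in $P$ if

$$\sum_{C\in\theta}\ \prod_{r=1}^w y_{j_r(C)}(b_r)^{e_r}=\pi_{\theta,e}(\tau)\qquad\text{for all }\theta,e,\tag{3}$$

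and

$$\sum_{j=1}^Jy_j(T)^2=\sigma(\tau(T)).\tag{4}$$

Since $T$ exceeds $H$ and $Y$, a point determines $\tau$ and $y$, and its abscissa determines $\tau$. Condition (4) gives property (iii). It plays no role in the proof of (ii).

*Size.* We have $JhB=(1+o(1))N/n$ and $\log K=o(N)$. The logarithm of the number of pairs $(\tau,y)$ is

$$\log K+h'J\log(Y+1)\le(1+\varepsilon)^2(1+o(1))\frac Nn\le(1+3\varepsilon)\frac Nn .$$

Each test of (3) and (4) takes time $2^{o(N)}$, which gives the stated running time. All coordinates are less than $T^{h'}$. With $L=\lceil h'\log T\rceil=O(hB)$ we obtain $JL=O(N)$.

*Proof of (i).* Let residues $v_{j,b}$ describe an assignment that violates exactly $\kappa$ clauses. For each $j$ there is a polynomial $X_j(u,t)$, of degree less than $n$ in $u$ and less than $h$ in $t$, with coefficients in $\{0,\dots,q-1\}$, such that

$$X_j(o(b),b)\equiv v_{j,b}\pmod q\qquad\text{for every slot }b.$$

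To obtain it, interpolate modulo $q$, first in $t$ over the $h$ slots of each owner and then in $u$ over the $n$ owners.

Put $Z_{j,b}(u)=X_j(u,b)$, $\pi=M^Z$ and $\sigma(u)=\sum_jX_j(u,T)^2$. The coefficients of each $Z_{j,b}$ are nonnegative with sum at most $U$, and those of each $X_j(u,T)$ have sum at most $nhqT^h$. Hence $(\pi,\sigma)$ is a fingerprint. By Lemma 4 it satisfies $\operatorname{val}(\pi)\equiv\kappa\pmod{q^E}$.

For $\tau\in\mathcal A$ put $y_j(t)=X_j(\tau(t),t)$. Its degree is at most $h-1+(n-1)(ws-1)<h'$. Its coefficients are nonnegative, with sum at most $nhq(wsH)^{n-1}\le Y$. Condition (3) holds because $y_j(b)=Z_{j,b}(\tau(b))$, and (4) is immediate. Thus the integral curve $u\mapsto(X_j(u,T))_j$ contains a point of $P$ for each of the $K$ multipliers.

*Proof of (ii).* Suppose that a curve contains more than $\rho K$ points of the set belonging to a fingerprint $(\pi,\sigma)$. These points have distinct multipliers, which form a set $\mathcal A'\subseteq\mathcal A$. Write $y^\tau$ for the list belonging to $\tau\in\mathcal A'$.

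For any $j$ and any $\tau_0,\dots,\tau_n\in\mathcal A'$, consider the integer polynomial

$$d(t)=\det\big(1,\ \tau_i(t),\ \dots,\ \tau_i(t)^{n-1},\ y_j^{\tau_i}(t)\big)_{0\le i\le n}.$$

Since the points lie on a curve, $d(T)=0$. The coefficients of $d$ have absolute value at most

$$(n+1)!\,(wsH)^{n(n-1)/2}\,h'Y<T.$$

If $d$ were nonzero, its lowest nonzero coefficient would be divisible by $T$. So $d$ is identically zero. In particular, $d(b)=0$ for every slot $b$.

Fix a slot $b$. The values $\tau(b)$, $\tau\in\mathcal A'$, include at least $n$ distinct numbers. Otherwise a nonzero polynomial in $u_b$ of degree less than $n$ would vanish on $\mathcal A'$, contrary to Lemma 3. Choose $\tau_1,\dots,\tau_n\in\mathcal A'$ with distinct values at $b$. Let $Z_{j,b}\in\mathbb Q[u]$ be the polynomial of degree less than $n$ with $Z_{j,b}(\tau_i(b))=y_j^{\tau_i}(b)$ for $1\le i\le n$. Letting $\tau_0$ vary in the identity $d(b)=0$ gives

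$$y_j^\tau(b)=Z_{j,b}(\tau(b))\qquad\text{for all }\tau\in\mathcal A'.$$

Condition (3) now says that $M^Z_{\theta,e}-\pi_{\theta,e}$ vanishes at every $\tau\in\mathcal A'$. By Lemma 3 it is the zero polynomial, for all $\theta$ and $e$. Lemma 4 then provides an assignment whose number of violated clauses is congruent to $\kappa$ modulo $q^E$. Both numbers lie between $0$ and $m<q^E$, so they are equal.

Consequently, if no such assignment exists, every curve contains at most $\rho K<K/\Gamma$ points of each set. □

### 3.3. Approximate solution

We first reduce the number of coordinates to two. For a finite set $Q\subset\mathbb Z^2$, let $\operatorname{fit}(Q)$ be the largest number of its points on the graph of a real polynomial of degree less than $n$.

**Lemma 5.** *Each set $P$ of Theorem 2 can be converted in time $|P|N^{O(1)}$ into a set $Q\subset\mathbb Z^2$ of the same size, with coordinates of $O(N)$ bits, such that $\operatorname{fit}(Q)$ is the largest number of points of $P$ on a curve. Integral curves are mapped to integer polynomials.*

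**Proof.** Put $W=2^{n^2(L+2)}$ and map $(u,y_1,\dots,y_J)$ to $(u,\sum_jy_jW^{j-1})$. This map is injective on $P$. It sends the curve $(x_j)_j$ to the graph of $\sum_jx_jW^{j-1}$.

Conversely, take points of $P$ whose images lie on the graph of a polynomial of degree less than $n$. Their abscissas are distinct. For any $n+1$ of them, let $d_j$ be the determinant with rows $(1,u,\dots,u^{n-1},y_j)$. Then $\sum_jd_jW^{j-1}=0$ and $|d_j|<W$, so every $d_j$ is zero. Hence each coordinate $y_j$ agrees on all these points with a polynomial in $u$ of degree less than $n$. □

**Theorem 6.** *For every fixed $n\ge2$, Max FLS$^=$ with $n$ variables is $n$-hard. That is, in time $O(p^{n-\alpha})$ with $0<\alpha<1$, it cannot be approximated within $2^{(\log p)^\gamma}$ for some $\gamma=\gamma(n,\alpha)>0$ under Hypothesis A, nor within any power of $\log p$ under Hypothesis B. This holds even for systems of distinct equations of the form*

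$$x_0+ux_1+\dots+u^{n-1}x_{n-1}=y\qquad(u,y\in\mathbb Z).$$

**Proof.** Suppose that an approximation algorithm runs in time $O(p^{n-\alpha})$. Choose an integer $1/\varepsilon\ge8n/\alpha$. For each $\kappa=0,\dots,m$, apply Theorem 2 and Lemma 5, write one equation for each point of each set $Q$, and run the algorithm on all the resulting systems.

If its ratio is at most $\Gamma$, it finds a solution satisfying at least $K/\Gamma$ equations of some system exactly when some assignment violates precisely $\kappa$ clauses. This solves Max $w$-Sat. Since $n-\alpha\ge1$ and

$$(1+4\varepsilon)\frac{n-\alpha}{n}\le1-\frac{\alpha}{2n},$$

the total time is $O(2^{(1-\delta)N})$ with $\delta=\alpha/(3n)$. This $\delta$ does not depend on $w$.

In all these systems $\log p\le N$. Under Hypothesis A, take the width $w\ge3$ that belongs to $\delta$, and put $\gamma=\beta/w^2$. Then $2^{(\log p)^\gamma}\le\Gamma$, which gives (a) of Definition 2. Under Hypothesis B, take $w=\lfloor(\log N)^{1/3}\rfloor$. Then $\log\Gamma\ge2^{\beta(\log N)^{1/3}}$, so $\Gamma\ge N^C$ for every constant $C$ and all large $N$. This gives (b). □

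The same computation proves $n$-hardness for any problem to which the sets of Theorem 2 can be mapped in time $|P|N^{O(1)}$, with size $O(|P|)$, so that the gap between $K$ and $K/\Gamma$ is preserved. We use this below without repeating it.

## 4. Hardness of inequalities and of constrained Max FLS

To treat strict inequalities we need a small tolerance.

**Lemma 7.** *Let $Q\subset\mathbb Z^2$ have coordinates in $[0,2^\ell)$, and put $\eta=2^{-n^2(\ell+2)}$. A real polynomial $x$ of degree less than $n$ satisfies $|x(u)-y|\le\eta$ for at most $\operatorname{fit}(Q)$ points $(u,y)\in Q$.*

**Proof.** These points have distinct abscissas, because $2\eta<1$. For any $n+1$ of them, the determinant with rows $(1,u,\dots,u^{n-1},y)$ is an integer. Subtracting $x(u)$ from the last column shows that its absolute value is at most $(n+1)2^{\ell n(n-1)/2}\eta<1$. All these determinants therefore vanish, and the points lie on one polynomial of degree less than $n$. □

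The *advantage* of a solution is the number of satisfied relations minus half the number of relations. It measures the improvement over the guarantee of the 2-approximation in [5]. The following pairing of inequalities is standard [5, 8].

**Corollary 8.** *For fixed $n\ge2$ and $\mathcal R\in\{\ge,>\}$, maximizing the advantage in Max FLS$^{\mathcal R}$ with $n$ variables is $n$-hard (Definition 2).*

**Proof.** For each $(u,y)\in Q$ take the two inequalities $x(u)\ \mathcal R\ y-\eta$ and $-x(u)\ \mathcal R\ -y-\eta$. At least one of them always holds. By Lemma 7, the largest number of pairs in which both hold is $\operatorname{fit}(Q)$. This is the optimal advantage. □

With mandatory inequalities, the number of satisfied relations itself becomes hard to approximate. The reduction lifts the values of a polynomial to a parabola.

**Theorem 9.** *For every fixed $n\ge5$, C Max FLS$^{\ge;\ge}$ with $n$ variables is $\lfloor(n+1)/3\rfloor$-hard (Definition 2). This holds even when the zero vector satisfies all mandatory inequalities.*

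**Proof.** Put $k=\lfloor(n+1)/3\rfloor$, and apply Theorem 2 and Lemma 5 with $k$ in place of $n$. The variables are the coefficients of a polynomial $x$ of degree at most $k-1$ and of a polynomial $z$ of degree at most $2k-2$. There are $3k-1\le n$ of them.

For each $(u,y)\in Q$ we introduce the two mandatory inequalities

$$z(u)\ge(2y\pm1)\,x(u)-y(y\pm1)\tag{5}$$

and the optional inequality

$$z(u)\le2y\,x(u)-y^2.\tag{6}$$

Together, (5) and (6) imply $x(u)\le y$ and $x(u)\ge y$. A feasible solution therefore satisfies at most $\operatorname{fit}(Q)$ optional inequalities.

Conversely, let $x$ have integer coefficients and put $z=x^2$. Then (5) reads $(x(u)-y)(x(u)-y\mp1)\ge0$, which is true for all integers $x(u)$ and $y$. In particular, the zero vector is feasible. Inequality (6) holds whenever $x(u)=y$. In case (i) of Theorem 2 we thus obtain a feasible solution of value at least $K$. □

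The constrained problem nevertheless has a smaller exponent than the problem for equations. We use two known results, both for fixed $n\ge2$.

- The vertices of a bounded intersection of $p$ halfspaces can be listed in time $O(p\log p+p^{\lfloor n/2\rfloor})$ [11].
- For fixed $\alpha,\zeta>0$, a set of $p$ halfspaces can be preprocessed in expected time $O(p^{\lfloor n/2\rfloor+\alpha})$ so that the number containing a query point is estimated within $1+\zeta$, with high probability, in polylogarithmic time. This follows from halfspace range reporting [13] and the reduction of approximate counting to emptiness queries [7].

**Proposition 10.** *For fixed $n\ge2$ and $\alpha>0$, a randomized algorithm approximates C Max FLS$^{\ge;\ge}$ within $n+2$, with high probability, in expected time $O(p^{\lfloor n/2\rfloor+\alpha})$.*

**Proof.** Intersect the mandatory region with a box, of polynomial bit length, that is large enough to contain an optimal solution. That solution is a convex combination of at most $n+1$ vertices of the resulting polytope. Every optional halfspace containing it contains one of these vertices. Hence some vertex achieves a fraction $1/(n+1)$ of the optimum. List all vertices, estimate their values with $\zeta$ small enough, and return the one with the largest estimate. □

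For $n=5$ the exponents in Theorem 9 and Proposition 10 coincide.

## 5. Conclusions

Table 1 gives the infimum of the exponents $c$ for which some constant ratio can be achieved in time $O(p^c)$. The lower bounds assume Hypothesis B, for randomized algorithms if these are allowed. They remain valid for all polylogarithmic ratios and, under Hypothesis A, for ratios $2^{(\log p)^\gamma}$ in the sense of Definition 2.

**Table 1.** Exponents of approximation with $n$ variables.

| Problem | Lower bound | Upper bound |
|---|---|---|
| Max FLS$^=$, $n\ge2$ | $n$ | $n$ |
| Max FLS$^\ge$ and Max FLS$^>$ | – | $1$ |
| Advantage in Max FLS$^\ge$ and Max FLS$^>$, $n\ge2$ | $n$ | $n$ |
| C Max FLS$^{\ge;\ge}$, $n\ge5$ | $\lfloor(n+1)/3\rfloor$ | $\lfloor n/2\rfloor$ |

Under these hypotheses, the distinctions that Amaldi and Kann found between equations, inequalities and mandatory inequalities persist when the number of variables is fixed. They appear there as different exponents in the running time.

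Several questions remain open.

- By Proposition 1, every polynomial ratio gives a polynomial saving. Does every ratio $p^{o(1)}$ require time $p^{n-o(1)}$? The length of the fingerprint prevents our proof from showing this, and also from handling clauses of unrestricted width.
- What is the exponent of the constrained problem for $n\ge6$?
- Theorem 6 concerns inhomogeneous systems or, dually, nonvertical hyperplanes through many points. We remove this restriction only in the plane (Theorem A.1). Can it be removed in every dimension?

## Appendix: Three particular cases

The first case is the classical problem of finding a line through as many as possible of $p$ given points. In the sets $Q$ of Lemma 5, many points may share a vertical line, so a different projection is needed. Placing points on spheres to exclude collinear triples goes back to Behrend [9]; see [27, 29] for uses close to ours.

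**Theorem A.1.** *Finding the largest number of collinear points among $p$ distinct integer points in the plane is $2$-hard (Definition 2).*

**Proof.** Apply Theorem 2 with $n=2$. A line in $\mathbb R^{1+J}$ is either a curve or has constant abscissa. In the second case it contains at most two points of $P$, by (iii), and $2<K/\Gamma$. The gap therefore holds for arbitrary lines.

Put $W=2^{2L+2}$ and define a linear map to the plane by

$$\psi(z_0,\dots,z_J)=\Big(\sum_{i=0}^Jz_iW^i,\ \ \sum_{i=0}^Jz_iW^{(J+1)i}\Big).$$

It is injective on $P$, and the images have $O(N^2)$ bits. If $a$ and $a'$ are differences of points of $P$, then

$$\det(\psi a,\psi a')=\sum_{i,k}(a_ia'_k-a'_ia_k)\,W^{i+(J+1)k}.$$

The exponents are distinct and the coefficients have absolute value less than $W$. The determinant thus vanishes only if $a$ and $a'$ are linearly dependent. Hence three points of $P$ are collinear if and only if their images are. □

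The other two cases come from perceptron training [5]. A halfspace with weights $\omega\in\mathbb R^n$ and bias $\omega_0$ classifies a positive example $a$ correctly if $\omega\cdot a>\omega_0$, and a negative one if $\omega\cdot a\le\omega_0$. In Max H-Consistency the number of correctly classified examples is to be maximized. Its advantage is that number minus half the number of examples.

**Proposition A.2.** *For fixed $n\ge2$, maximizing the advantage in Max H-Consistency in $\mathbb R^n$ is $n$-hard (Definition 2).*

**Proof.** For each $(u,y)\in Q$ take the positive example $(u,\dots,u^{n-1},y+\eta)$ and the negative example $(u,\dots,u^{n-1},y-\eta)$. If both are classified correctly, then $\omega_n>0$, and the polynomial

$$x(u)=\Big(\omega_0-\sum_{1\le i<n}\omega_iu^i\Big)\Big/\omega_n$$

satisfies $|x(u)-y|\le\eta$. By Lemma 7 the advantage is at most $\operatorname{fit}(Q)$.

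Conversely, every polynomial $x$ of degree less than $n$ arises in this way with $\omega_n=1$. The corresponding halfspace is correct on at least one example of each pair, and on both when $x(u)=y$. The optimal advantage is therefore $\operatorname{fit}(Q)$. □

In Max H-Covering all negative examples must be classified correctly, and the number of correctly classified positive examples is to be maximized.

**Proposition A.3.** *For fixed $n\ge5$, Max H-Covering in $\mathbb R^n$ is $\lfloor(n+1)/3\rfloor$-hard (Definition 2).*

**Proof.** Use $k$, $Q$, $x$ and $z$ as in Theorem 9, take $\eta$ from Lemma 7 with $k$ in place of $n$, and add a variable $\lambda$. Replace (5) and (6) by

$$(2y\pm1)\,x(u)-y(y\pm1)\lambda\le z(u),\tag{7}$$

$$2y\,x(u)-(y^2-\eta)\lambda>z(u).\tag{8}$$

Take the constant coefficient of $z$ as the bias and the other $3k-1$ variables as the weights. Then (7) is the condition for two negative examples, and (8) is the condition for one positive example.

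Together, (7) and (8) imply $|x(u)-y\lambda|<\eta\lambda$. So if any positive example is covered, then $\lambda>0$. Lemma 7, applied to $x/\lambda$, shows that at most $\operatorname{fit}(Q)$ positive examples are covered.

If $x$ is an integer polynomial through $K$ points of $Q$, then $z=x^2$ and $\lambda=1$ satisfy all the inequalities (7) and at least $K$ of the inequalities (8). □
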